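\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cR{{\mathcal R}}
\def\1{{\bf 1}}
\def\eps{\varepsilon}
\newcommand{\topic}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Basin capacity of memory-bounded one-pass learning rules\\ with weakly correlated patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{Sto26} estimates how many hidden \emph{archetypes} acquire basins of attraction when a Hebbian network of $n$ neurons is trained on $M$ \emph{examples} of quality $r$ per archetype. We ask how far this capacity can be raised if both the learning rule and the energy function may be chosen freely. We work with weak correlations, $nr^2\rightarrow w\in(0,\infty)$, and with $m$ archetypes, $\sqrt n\log n\leq m=O(n)$, whose unlabeled examples arrive as an independent stream.

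If $m/n$ exceeds $Mr^4$ by any fixed factor, we prove that no one-pass rule with $o(m^2n)$ bits of memory produces an energy with a basin around a typical archetype. At linear load this covers all subcubic memories. Computation and the form of the energy are unrestricted. At small load the constant is exact, since the Hebbian network at a suitable temperature attains it. There the bound is $\pi/2$ times the limit of the first lifting level estimate of \cite{Sto26}.

For large $w$ and $m=o(n)$, two examples complete the picture. With $O(n^3\log n)$ bits, the bound is exceeded by a factor of order $w$. With unlimited memory, basins exist at loads where no estimator correlates with the archetypes, so impossibility of estimation alone does not bound the capacity.

\vspace*{0.2in} \noindent {\bf Index Terms: Associative memory capacity; Correlated patterns; Memory lower bounds}.

\section{Introduction}

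An associative memory consists of a learning rule, which compresses the data, and an energy function, whose wells are the stored memories. In Hopfield's model \cite{Hop82} the rule is Hebb's and the energy is quadratic. When the data are noisy examples of hidden archetypes, this choice discards everything except second moments. A capacity computed for it might therefore be improved by a finer analysis, or by a better network. We prove a bound that limits both kinds of improvement for weakly correlated data, one-pass learning, and bounded memory.

\subsection{Prior work and contextualization}

\topic{Basins of attraction:} The capacity $\approx0.138$ of Amit, Gutfreund, and Sompolinsky (AGS) \cite{AGS85} is the load up to which an energy well persists near each independent pattern. Newman \cite{New88} proved that barriers exist at small linear loads. Both notions are treated through random duality theory in \cite{Sto24}. For recent work on the free energy see \cite{Ali26,CCM26}. These papers study prescribed Hebbian energies.

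\topic{Archetype/example patterns:} The scale $M\sim r^{-4}$ of unsupervised Hebbian learning appears in \cite{AABD22}. Agliari et al.\ \cite{AMFV26} use the splitting of the Hebbian spectrum as a criterion for generalization, and find numerically that a regularized rule can approach it. Stojnic \cite{Sto26} gives an explicit estimate of the AGS capacity on the first level of lifting. Neither paper bounds what other rules can achieve.

\topic{Clustering:} In mixtures with many components, the centers can be estimated below the spectral threshold \cite{Les16,Ban18}. Low-degree bounds suggest that this cannot be done efficiently in high dimension, up to logarithmic factors \cite{EGV24}.

\topic{Bounded memory:} Unconditional memory lower bounds are known for tensor PCA \cite{DH24}, for natural prediction problems \cite{BBS22}, and for planted structures \cite{GHPS26}. Gaussian mixtures with subquadratic memory are studied in \cite{MST27}. These are the closest works to our lower bound. They concern detection, estimation, or prediction, whereas our question concerns the shape of a learned landscape.

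\subsection{Our contributions}

Assume that $nr^2\rightarrow w\in(0,\infty)$ and $\sqrt n\log n\leq m=O(n)$, and let $\lambda$ be the limit of $Mr^4n/m$. Thus a larger load means a smaller $\lambda$.
\begin{itemize}
\item If $\lambda<1$, no one-pass rule with $o(m^2n)$ bits has basins (Theorem \ref{thm:main}). This is the main result.
\item If $\lambda>1$ and $m/n$ is small enough, the Hebbian rule has basins at a positive temperature (Theorem \ref{thm:hebb}). In the same limit, the first level estimate of \cite{Sto26} places the transition at $\lambda=\pi/2$.
\item For $m=o(n)$ and large $w$, cubic memory (up to a logarithm) gives basins at $\lambda=O(1/w)$, and unlimited memory gives basins where estimation is impossible (Theorem \ref{thm:beyond}).
\end{itemize}
The main proof meets two difficulties. First, the learner can hold the entire Hebbian matrix, which carries order $n$ bits about each archetype, and can use it to choose which higher moments to measure. We show that such adaptive measurements add only $o(n)$ bits. Second, by Theorem \ref{thm:beyond}, it is not enough to exclude estimation. We show that a basin forces a jump in the posterior mean as side information is gradually revealed, and that no jump occurs.

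Our scaling differs from that of \cite{Sto26}. We keep $Mr^4$ comparable to the load but let $r$ vanish with $n$. For fixed $M$ and $r$ the question is degenerate: the data fit in $O(n^2)$ bits, and an energy with a deep well at each example has basins at every linear load.

\section{Mathematical preliminaries}

Let $\Omega=\{-1,1\}^n$, and let $\mE_0$ denote the uniform average over $\Omega$. Densities are taken with respect to the uniform measure. The archetypes $\xi^1,\dots,\xi^m$ are independent and uniform in $\Omega$. Given them, the $N=mM$ examples $x_1,\dots,x_N$ are independent with density
\begin{equation}
p=\frac1m\sum_{\mu=1}^m\ell_{\xi^\mu},\qquad \ell_\xi(x)\triangleq\prod_{i=1}^n(1+r\xi_ix_i).
\end{equation}
Each archetype thus has $M$ examples on average. Throughout the paper we assume, for some constant $\bar\alpha$,
\begin{equation}\label{eq:A}
nr^2\rightarrow w\in(0,\infty),\qquad \lambda_n\triangleq\frac{Mr^4n}{m}\rightarrow\lambda\in(0,\infty),\qquad \sqrt n\log n\leq m\leq\bar\alpha n.
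\end{equation}
In particular $N\sim\lambda m^2n/w^2$.

We write $u\circ u'$ for the entrywise product, $u_A=\prod_{i\in A}u_i$, $e_j(u)=\sum_{|A|=j}u_A$, and $\rho_\mu=\sigma\cdot\xi^\mu/n$ for $\sigma\in\Omega$. Norms are Euclidean or Frobenius unless marked otherwise, and $z$ is a standard normal. We will use
\begin{equation}\label{eq:ej}
|e_j(u)|\leq C_j\Big(\Big|\sum_iu_i\Big|+\|u\|\Big)^j\quad(u\in\mR^n),\qquad
\bigg|\frac{e_j(u)}{\binom nj}-\Big(\frac1n\sum_iu_i\Big)^j\bigg|\leq\frac{j^2}n\quad(u\in\Omega).
\end{equation}
The first bound follows from Newton's identities, and the second from comparing sampling with and without replacement. For $\xi\in[-1,1]^n$ we have $\mE_0\ell_\xi^j\leq C_j$. Under any mixture of such densities, $u\cdot x/\sqrt n$ has uniformly Gaussian tails when $\|u\|=O(\sqrt n)$, by Hoeffding's inequality. Finally, $\chi^2\triangleq\mE_0(p-1)^2$ has mean $O(1/m)$, so $\chi^2\leq m^{-1/2}$ with probability tending to one.

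\subsection{Learning rules and basins of attraction}

A \emph{one-pass rule with $S$ bits} has a state in $\{0,1\}^S$. At time $t$ it replaces the state by an arbitrary function of the state, $x_t$, $t$, and a random seed independent of everything else. From the final state and the seed it forms an arbitrary energy $\cH:\Omega\rightarrow\mR$. The Hebbian rule stores the sums $\sum_tx_{t,i}x_{t,j}$ and needs $O(n^2\log n)$ bits.

Let $\cB_\delta(\xi)$ be the Hamming ball of radius $\delta n$ around $\xi$. For $0\leq\delta_1<\delta_2\leq\frac12$ set
\begin{equation}
\cC(\delta_1,\delta_2)\triangleq\mE\,\frac{\sum_{\sigma\in\cB_{\delta_1}(\xi^1)}e^{-\cH(\sigma)}}{\sum_{\sigma\in\cB_{\delta_2}(\xi^1)}e^{-\cH(\sigma)}}.
\end{equation}
A sequence of rules \emph{has basins} if $\cC(\delta_1,\delta_2)\rightarrow1$ for some fixed $\delta_1<\delta_2$. By symmetry, $\xi^1$ represents a typical archetype.

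The temperature is absorbed in $\cH$, so the definition includes the zero-temperature AGS condition used in \cite{Sto26}, read with a strict barrier of positive width. Indeed, suppose that with high probability the minimal energy in $\cB_{\delta_1}$ is below the minimal energy in $\cB_{\delta_2}\setminus\cB_{\delta_1}$. Then a large multiple of $\cH$ has basins. We do not require $\delta_1$ to be small.

\subsection{Free energy formulation}

The negative Hebbian energy and its Gaussian counterpart are
\begin{equation}\label{eq:U}
U(\sigma)\triangleq\frac{r^2}m\sum_{t=1}^Ne_2(\sigma\circ x_t),\qquad
U^G(\sigma)\triangleq\sqrt{\frac{\lambda_n}n}\sum_{i<j}G_{ij}\sigma_i\sigma_j+\frac{\lambda_n}n\sum_{\mu=1}^me_2(\sigma\circ\xi^\mu),
\end{equation}
where the $G_{ij}$ are independent standard normals. We compare them by Lindeberg's method \cite{Cha06}.

\begin{lemma}\label{lem:lind}
Fix archetypes with $\chi^2\leq m^{-1/2}$. Uniformly over these and over probability measures $\varpi$ on $\Omega$, the variables $\log\int e^Ud\varpi$ and $\log\int e^{U^G}d\varpi$ have variances $O(n)$, and their means differ by $o(n)$.
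\end{lemma}
\begin{proof}
Let $u$ be one summand of $U$. Then $\mE e^{cm|u(\sigma)|}\leq C$ for all $\sigma$. The process $U^G$ is a sum of $N$ independent Gaussian processes with mean $\mE u$ and covariance $\mE_0u(\sigma)u(\sigma')=r^4m^{-2}e_2(\sigma\circ\sigma')$. By Cauchy--Schwarz, their second moments differ from those of $u$ by $O(\chi/m^2)$.

Let $\langle\cdot\rangle$ be a probability average over $\Omega$ that is independent of $u$. On $[0,1]$, the third derivative of $t\mapsto\log\langle e^{tu}\rangle$ is at most $8\langle|u|^3e^{|u|}\rangle\langle e^{|u|}\rangle$ in absolute value. Hence
\[
\mE\log\langle e^u\rangle=\mE\langle u\rangle+\tfrac12\mE\big(\langle u^2\rangle-\langle u\rangle^2\big)+O(m^{-3}),
\]
and the same holds for a Gaussian summand. Replacing the summands one at a time costs $O(N\chi/m^2+N/m^3)=o(n)$. Also $|\log\langle e^u\rangle|\leq\langle e^{|u|}-1\rangle$ has second moment $O(m^{-2})$, so the Efron--Stein inequality gives the variances.
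\end{proof}

Replacing $\lambda_n$ by $\lambda$ in $U^G$, also after deleting some archetypes from its sum, changes it by $o_{\mP}(n)$ uniformly in $\sigma$. We do so without further comment.

\section{Fitting all memory-bounded one-pass rules within one bound}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:A}) with $\lambda<1$. For every sequence of one-pass rules with $S=o(m^2n)$ bits and all fixed $0\leq\delta_1<\delta_2\leq\frac12$, one has $\cC(\delta_1,\delta_2)\rightarrow0$.
\end{theorem}

Let $W_k$ consist of the final state, the seed, and $\xi^{k+1},\dots,\xi^m$. Sections \ref{sec:few}--\ref{sec:stream} prove the following bound on mutual information, and Section \ref{sec:basins} derives the theorem from it.

\begin{proposition}\label{prop:info}
Under the assumptions of Theorem \ref{thm:main},
\[
\limsup_{k\rightarrow\infty}\limsup_{n\rightarrow\infty}\frac1nI(\xi^1;W_k)\leq\frac\lambda4.
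\]
\end{proposition}

\subsection{Specialization to $k$ hidden archetypes}\label{sec:few}

Fix $\eps\in(0,1)$ with $(1+\eps)^9\lambda<1$, and then a sufficiently large $k$. Constants may depend on $w,\lambda,\bar\alpha,\eps,k$, but not on the rule. Put $\Xi=(\xi^1,\dots,\xi^k)$ and $q=(1+\eps)/m$. Then
\[
p=\frac{p_\Xi}{1+\eps}+p',\qquad p_\Xi\triangleq1-kq+q\sum_{\mu\leq k}\ell_{\xi^\mu},\qquad p'\triangleq\frac1m\sum_{\mu>k}\ell_{\xi^\mu}+\frac km-\frac1{1+\eps}.
\]
For fixed $x$, the variables $\ell_{\xi^\mu}(x)$ are independent and nonnegative, with mean one and bounded variance. The Chernoff bound for the lower tail gives $\mP(p'(x)<0)\leq e^{-cm}$. As $p'\geq-1$, the negative part of $p'$ has expected mass at most $e^{-cm}$.

Up to total variation $O(Ne^{-cm})$, each example can therefore be generated by a coin toss. With probability $1/(1+\eps)$ it is drawn from $p_\Xi$, and otherwise from the normalized positive part of $p'$. This replacement changes $I(\Xi;W_k)$ by $o(n)$, because $\Xi$ has $kn$ bits. Condition on the coins, the examples of the second kind, the seed, and the other archetypes. All of these are independent of $\Xi$. We are left with a deterministic $S$-bit rule that reads $N$ samples from $p_\Xi$, ignoring some of them.

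We also condition on $\bar\xi=\frac1k\sum_{\mu\leq k}\xi^\mu$, whose entropy is at most $n\log(k+1)$. This removes the information in first moments at a small cost per archetype. Let $\zeta$ be the $k\times n$ matrix with rows $\zeta^\mu=\xi^\mu-\bar\xi$, and let $a=r\bar\xi$. Under the reference law $Q$, the samples are independent with density $p_Q=1-kq+kq\ell_{\bar\xi}$. Set
\[
y_i=\frac{x_i}{1+a_ix_i},\qquad \omega=\frac{\ell_{\bar\xi}}{p_Q}.
\]
Then $\|y-x\|\leq C$ and $\ell_{\xi^\mu}=\ell_{\bar\xi}\prod_i(1+r\zeta_i^\mu y_i)$. Since $\sum_\mu\zeta^\mu=0$,
\begin{equation}
\frac{p_\Xi}{p_Q}=1+qg_\Xi,\qquad g_\Xi=\sum_{j\geq2}g_{\Xi,j},\qquad g_{\Xi,j}=\omega r^j\sum_{\mu\leq k}e_j(\zeta^\mu\circ y),\qquad \mE_Qg_{\Xi,j}=0.
\end{equation}
For a single coordinate,
\[
\mE_0\big(c_0(1+a_ix_i)+c_1x_i\big)^2\leq\big(1+(1+\eps^{-1})a_i^2\big)c_0^2+(1+\eps)c_1^2.
\]
Taking the tensor product of these inequalities between quadratic forms gives
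\begin{equation}\label{eq:gram}
\mE_Q\Big(\omega\sum_Ac_Ay_A\Big)^2\leq\kappa\sum_A(1+\eps)^{|A|}c_A^2,\qquad \kappa\triangleq\frac{e^{(1+1/\eps)\|a\|^2}}{1-kq}\leq C,
\end{equation}
for arbitrary real coefficients $c_A$. Call $\bar\xi$ \emph{typical} if $\|\bar\xi\|^2\leq2n/k$. This has probability tending to one, and it implies $\kappa\leq1+\eps$ because $k$ is large.

For two values $\Xi,\Xi'$ with the same $\bar\xi$, let $R=\zeta\zeta'^T$. Write $\preceq$ for the positive semidefinite order on kernels in $(\Xi,\Xi')$. Applying (\ref{eq:gram}) to linear combinations of the $g_\Xi$ yields
\begin{equation}\label{eq:K}
\mE_Q\,g_\Xi g_{\Xi'}\preceq\cK\triangleq\kappa\sum_{j\geq2}\frac{((1+\eps)r^2)^j}{j!}\sum_{\mu,\mu'}R_{\mu\mu'}^j,\qquad 0\leq\cK\leq C.
\end{equation}
Here we used that $\sum_\mu\zeta_A^\mu$ occurs $j!$ times among the entries of $\sum_\mu(\zeta^\mu)^{\otimes j}$ when $|A|=j$. The domination also holds when both sides are restricted to any set of degrees $j$.

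Let $\nu$ be the law of $\Xi$ given $\bar\xi$, restricted without normalization to the event $\|\zeta\|_{op}^2\leq(1+\eps)n$. This event has unconditional probability tending to one.

\begin{lemma}\label{lem:prior}
If $0\leq\theta<(1+\eps)^{-2}$, then $\iint e^{\theta\|R\|^2/2n}d\nu\,d\nu\leq(1-\theta(1+\eps)^2)^{-k^2/2}$.
\end{lemma}
\begin{proof}
Given $\bar\xi$, the columns of $\Xi$ are independent uniform arrangements of fixed collections of signs. We use a Hoeffding bound for exchangeable variables, as in \cite{Bar24}. Reveal column $i$ one entry at a time. For $c\in\mR^k$ and $j<k$, the $j$-th martingale increment of $\sum_\mu c_\mu\zeta_i^\mu$ is a centered sign times $c_j-\bar c_{>j}$, where $\bar c_{>j}$ is the mean of $c_{j+1},\dots,c_k$. Thus
\[
\log\mE\Big[\exp\sum_\mu c_\mu\zeta_i^\mu\,\Big|\,\bar\xi\Big]\leq\frac12\sum_{j<k}(c_j-\bar c_{>j})^2.
\]
The left side is invariant under permutations of $c$. The average of the right side over permutations is at most $\frac{\|c\|^2}{2(k-1)}\sum_{l<k}(1+\frac1l)\leq\frac{1+\eps}2\|c\|^2$. For a standard Gaussian $k\times k$ matrix $G$ and $\Xi'$ in the support of $\nu$, it follows that
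\[
\int e^{\theta\|R\|^2/2n}d\nu(\Xi)=\mE_G\int e^{\sqrt{\theta/n}\langle G\zeta',\zeta\rangle}d\nu(\Xi)\leq\mE_G\,e^{\theta(1+\eps)^2\|G\|^2/2}.\qedhere
\]
\end{proof}

\subsection{One block of examples}

Fix $\eta\in(0,1)$ and consider a block of $B=\lceil\eta m^2\rceil$ samples, so that $Bq^2\leq C\eta$. Constants do not depend on $\eta$. Split the likelihood ratio of the block as
\begin{equation}\label{eq:split}
\Lambda_\Xi\triangleq\prod_{t\leq B}(1+qg_\Xi(x_t))=1+q\sum_{t\leq B}g_{\Xi,2}(x_t)+\cR_\Xi.
\end{equation}
The next lemma is the only place where the size of the memory is used. It says that a short message retains little of $\cR_\Xi$, on average over any measure with overlaps of order $\sqrt n$.

\begin{lemma}\label{lem:block}
Let $\mathsf M$ be a function of the block with at most $2^S$ values, where $S=o(m^2n)$, and set $v(\Xi)=\mE_Q(\mE_Q[\cR_\Xi|\mathsf M])^2$. Then $v\leq C\eta$. For every $\iota>0$ there are $D$ and $C_\iota$ such that, for $n\geq n_0(\iota,\eta)$ and every finite measure $\varpi$,
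\[
\int v\,d\varpi\leq\iota\eta\int d\varpi+C_\iota\eta^{3/2}\Big(\iint\big(1+\|R\|^2/n\big)^Dd\varpi\,d\varpi\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The terms of $\Lambda_\Xi$ that involve two or more samples have total squared norm $(1+q^2\mE_Qg_\Xi^2)^B-1-Bq^2\mE_Qg_\Xi^2\leq C\eta^2$. The rest of $\cR_\Xi$ is $q\sum_t\sum_{j\geq3}g_{\Xi,j}(x_t)$. By (\ref{eq:K}), this proves $v\leq C\eta$.

Discard the degrees $j>D$. In the remaining ones, replace $\omega$ by $\omega\1_{\omega\leq K}$ and recenter. The first change is uniformly small in $L^2(Q)$ for large $D$, by (\ref{eq:K}). The second has squared norm at most $K^{-1}\mE_Q\,\omega g_{\Xi,j}^2\leq C_j/K$ in degree $j$, by (\ref{eq:ej}) and H\"older's inequality. For suitable $D$ and $K$ these centered errors are covered by the term $\iota\eta\int d\varpi$.

It remains to treat one degree $3\leq j\leq D$. Its truncated term is $(nr^2)^{j/2}\langle\Theta_\Xi,\psi(x)\rangle$. Here $\Theta_\Xi=(\sum_\mu\zeta_A^\mu)_{|A|=j}$, and $\psi$ is the vector $n^{-j/2}(\omega\1_{\omega\leq K}\,y_A)_{|A|=j}$ minus its $Q$-mean. From (\ref{eq:gram}) and (\ref{eq:ej}),
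\begin{equation}\label{eq:psi}
\|\mE_Q\psi\psi^T\|_{op}\leq C_\iota n^{-j},\qquad |\langle\psi(x),\psi(x')\rangle|\leq C_\iota n^{-3/2}\big(1+|x\cdot x'|/\sqrt n\big)^3.
\end{equation}
The second bound holds before centering because $j\geq3$ and $|x\cdot x'|\leq n$. It persists after centering by the Gaussian tails of $x\cdot x'/\sqrt n$. It also gives $n|\langle\psi(x),\psi(x')\rangle|\leq2C_\iota(1+|x\cdot x'|/\sqrt n)^2$. Using $e^u\leq1+u+u^2e^{|u|}$, we obtain for a small $c=c(\iota)>0$ and every $x$
\begin{equation}\label{eq:mgf}
\log\mE_{x'\sim Q}\,e^{cn\langle\psi(x),\psi(x')\rangle}\leq C_\iota/n.
\end{equation}

Let $\hat\psi=\mE_Q[\sum_t\psi(x_t)|\mathsf M]$, and let $X'=(x'_{t'})$ be a conditionally independent copy of the block given $\mathsf M$. The Donsker--Varadhan inequality and (\ref{eq:mgf}) give
\[
cn\,\mE\sum_{t'}\langle\psi(x_t),\psi(x'_{t'})\rangle\leq I(x_t;X')+C_\iota B/n.
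\]
The samples are independent, so $\sum_tI(x_t;X')\leq\sum_tI(x_t;\mathsf M)\leq S$. Summing over $t$, for large $n$,
\[
\mE_Q\|\hat\psi\|^2\leq C_\iota\big(S/n+B^2/n^2\big)\leq C_\iota\eta B.
\]
The positive semidefinite matrix $\mE_Q\hat\psi\hat\psi^T$ thus has trace at most $C_\iota\eta B$. By (\ref{eq:psi}), its operator norm is at most $C_\iota Bn^{-j}$. Its Frobenius norm is therefore at most $C_\iota B\sqrt\eta\,n^{-j/2}$. Since $\Theta_\Xi$ is a subvector of $\sum_\mu(\zeta^\mu)^{\otimes j}$, we have $\|\int\Theta_\Xi\Theta_\Xi^Td\varpi\|^2\leq\iint\|R\|^{2j}d\varpi\,d\varpi$. By Cauchy--Schwarz,
\[
q^2\int\mE_Q\langle\Theta_\Xi,\hat\psi\rangle^2d\varpi\leq C_\iota\eta^{3/2}\Big(\iint(\|R\|^2/n)^jd\varpi\,d\varpi\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The whole stream -- proof of Proposition \ref{prop:info}}\label{sec:stream}

Lemma \ref{lem:block} is useful while the posterior has small overlaps. We now show that the overlaps stay small while the accumulated $v$ is small, so that neither can be the first to grow.

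Divide the stream into $T=\lceil N/B\rceil\leq Cn/\eta$ blocks, padding the last one with ignored samples. Let $\tau_b$ list the states after blocks $1,\dots,b$. With $\Lambda_\Xi$ taken from block $b$, put $\phi_b(\Xi)=\mE_Q[\Lambda_\Xi-1|\tau_b]$. The likelihood ratio of $\tau_b$ with respect to $Q$ is $L_b=\prod_{i\leq b}(1+\phi_i)$. Given $\tau_{b-1}$, the next state is a message as in Lemma \ref{lem:block}. Let $v_b$ be the corresponding function $v$, and let $V_b=\sum_{i\leq b}v_i$. Both are determined by $\tau_{b-1}$.

Fix a typical $\bar\xi$ and set
\[
[f]_\theta\triangleq\iint f(\Xi)f(\Xi')e^{\theta\|R\|^2/2n}d\nu\,d\nu,\qquad \Delta\triangleq(1+\eps)^4Bq^2nr^4,\qquad \theta_b\triangleq(1+\eps)^{-3}-b\Delta.
\]
As $T\Delta\rightarrow(1+\eps)^6\lambda$, there is $\varsigma>0$, independent of $\eta$, with $\theta_T\geq\varsigma$ for large $n$. For $\theta\geq0$ and a function $f\geq0$ determined by $\tau_{b-1}$, we claim
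\begin{align}
\mE_Q\big([f(1+\phi_b)]_\theta\,\big|\,\tau_{b-1}\big)&\leq\iint f(\Xi)f(\Xi')e^{\theta\|R\|^2/2n+Bq^2\cK}d\nu\,d\nu,\label{eq:one}\\
\mE_Q\big([f(1+\phi_b)]_\theta\,\big|\,\tau_{b-1}\big)&\leq[fe^{v_b/\eps}]_{\theta+\Delta}.\label{eq:two}
\end{align}
The kernel $e^{\theta\|R\|^2/2n}$ is positive semidefinite, because $\|R\|^2=\langle\zeta^T\zeta,\zeta'^T\zeta'\rangle$. By the Schur product theorem, we may replace the kernel $1+\mE_Q[\phi_b(\Xi)\phi_b(\Xi')|\tau_{b-1}]$ on the left by any kernel that dominates it in the order $\preceq$.

By conditional Jensen and (\ref{eq:K}), it is dominated by $\mE_Q\Lambda_\Xi\Lambda_{\Xi'}\preceq(1+q^2\cK)^B$. This proves (\ref{eq:one}). Alternatively, split $\phi_b$ according to (\ref{eq:split}) and use $(u+u')^2\leq(1+\eps)u^2+\frac2\eps u'^2$. The kernel is then dominated by $1+\Delta\|R\|^2/2n$ plus a kernel that is pointwise at most $(v_b(\Xi)+v_b(\Xi'))/\eps$. Since $f\geq0$, this proves (\ref{eq:two}).

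\topic{(i) Large overlaps:} Iterating (\ref{eq:two}) with $f=L_{b-1}e^{-V_b/\eps}$ and applying Lemma \ref{lem:prior} gives $\mE_Q[L_be^{-V_b/\eps}]_{\theta_b}\leq C$. For $\gamma>0$, the stopped likelihood ratio $L_b^*=L_b\1_{V_b\leq\gamma n}$ therefore satisfies
\begin{equation}\label{eq:crude}
\mE_Q[L_b^*]_{\theta_b}\leq Ce^{2\gamma n/\eps}.
\end{equation}

\topic{(ii) Small overlaps:} By (\ref{eq:K}), there is $\varrho>0$ such that $Bq^2\cK\leq\Delta\|R\|^2/2n$ whenever $\|R\|\leq\varrho n$. Take any $\gamma\leq\eps\varsigma\varrho^2/8$ and put $J_b=\mE_Q[L_b^*]_{\theta_b-\varsigma}$. Note that $L_b^*\leq L_{b-1}^*(1+\phi_b)$. Apply (\ref{eq:one}), split the integral at $\|R\|=\varrho n$, and use (\ref{eq:crude}) on the outer part:
\[
J_b\leq J_{b-1}+Ce^{-\varsigma\varrho^2n/2}\,\mE_Q[L_{b-1}^*]_{\theta_{b-1}}\leq J_{b-1}+Ce^{-\varsigma\varrho^2n/4}.
\]
Hence $J_b\leq C$ for all $b\leq T$ and large $n$. We may halve $\varsigma$ at the outset, so that $\theta_b-\varsigma\geq\varsigma$. Then $J_b$ controls every moment of $\|R\|^2/n$.

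\topic{(iii) Removing the stopping:} If $V_T>\gamma n$, then $\sum_bv_b\1_{V_{b-1}\leq\gamma n}>\gamma n$. Apply Lemma \ref{lem:block} with $d\varpi=L_{b-1}^*d\nu$, followed by Jensen's inequality and step (ii). Under the true law of $(\Xi,\tau_T)$,
\[
\mP\big(V_T>\gamma n,\ \|\zeta\|_{op}^2\leq(1+\eps)n\,\big|\,\bar\xi\big)\leq\frac1{\gamma n}\sum_{b\leq T}\mE_Q\int L_{b-1}^*v_b\,d\nu\leq\frac{C\iota+C_\iota\sqrt\eta}\gamma.
\]
Always $V_T\leq Cn$, and the excluded events have probability $o(1)$. Letting $n\rightarrow\infty$ and then $\eta,\iota,\gamma\rightarrow0$ in this order gives
\begin{equation}\label{eq:V}
\lim_{\eta\rightarrow0}\limsup_{n\rightarrow\infty}\frac1n\mE V_T=0.
\end{equation}

\topic{(iv) The information:} Since $(1+u)\log(1+u)\leq u+u^2/2+|u|^3$ for $u\geq-1$,
\[
I(\Xi;\tau_T|\bar\xi)\leq\mE\log L_T\leq\sum_{b\leq T}\mE\,\mE_Q\big[\tfrac12\phi_b^2+|\phi_b|^3\,\big|\,\tau_{b-1}\big].
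\]
Because $\mE_Qg_\Xi^4\leq C$, we have $\mE_Q\Lambda_\Xi^j=1+\binom j2Bq^2\mE_Qg_\Xi^2+O(\eta^2)$ for $j\leq4$ and large $n$. The leading terms cancel in the fourth centered moment, so $\mE_Q(\Lambda_\Xi-1)^4\leq C\eta^2$. The cubic terms thus sum to at most $Cn\sqrt\eta$.

The conditional second moment of $\phi_b$ is always at most $C\eta$. For typical $\bar\xi$ and $\Xi$ in the support of $\nu$, the proof of (\ref{eq:two}) bounds it by $\Delta(1+\eps)^2kn/2+2v_b/\eps$. With (\ref{eq:V}) and the entropy of $\bar\xi$, we obtain
\[
\limsup_{n\rightarrow\infty}\frac1nI(\Xi;W_k)\leq(1+\eps)^8\frac{k\lambda}4+\log(k+1).
\]
Independence and symmetry of the archetypes give $kI(\xi^1;W_k)\leq I(\Xi;W_k)$. Let $k\rightarrow\infty$ and then $\eps\rightarrow0$. \qed

\subsection{From information to basins -- proof of Theorem \ref{thm:main}}\label{sec:basins}

Write $\xi=\xi^1$ and $Y_s=s\xi+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion in $\mR^n$. For an observation $W$ with posterior $\pi$, let $\cF_s$ be generated by $W$ and $(Y_u)_{u\leq s}$. Let $\hat\xi_s$ and $\Sigma_s$ be the mean and covariance of $\xi$ given $\cF_s$. This is Eldan's stochastic localization. Its standard identities (see \cite[Section 3]{AMS22}) state that, for an $(\cF_s)$-Brownian motion $\tilde{\mathsf B}$,
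\begin{equation}\label{eq:loc}
d\hat\xi_s=\Sigma_sd\tilde{\mathsf B}_s,\qquad \log\int e^{\sigma\cdot Y_s}d\pi(\sigma)=\frac{ns}2+\frac12\int_0^s\|\hat\xi_u\|^2du+\int_0^s\hat\xi_u\cdot d\tilde{\mathsf B}_u.
\end{equation}
The last term is centered and has variance at most $ns$.

We use one known result \cite{DAM17}, \cite[Section 4.2]{AMS22}. If $W=(\sqrt{\lambda/n}\,\xi_i\xi_j+G_{ij})_{i<j}$ with $\lambda<1$, then $\mE\|\hat\xi_s\|^2/n\rightarrow\Gamma(s)$ for $s>0$. Here $\Gamma(s)$ is the unique solution in $[0,1]$ of
\[
\Gamma=\mathsf t(\lambda\Gamma+s),\qquad \mathsf t(u)\triangleq\mE\tanh^2(u+\sqrt uz).
\]
As $\mathsf t$ is $1$-Lipschitz and vanishes at zero, $\Gamma$ is Lipschitz and $\Gamma(0)=0$.

\topic{(i) A surrogate posterior:} We may assume that the rule also stores the Hebbian sums, since $n^2\log n=o(m^2n)$. Then $U_k(\sigma)=U(\sigma)-\frac{\lambda_n}n\sum_{\mu>k}e_2(\sigma\circ\xi^\mu)$ is determined by $W_k$. For fixed $k$ and $s\geq0$, we claim
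\begin{equation}\label{eq:fe}
U_k(\xi)=\frac{\lambda n}2+o_\mP(n),\qquad \log\mE_0e^{U_k(\sigma)+\sigma\cdot Y_s}=n\Big(\frac\lambda4+\frac s2+\frac12\int_0^s\Gamma\Big)+o_\mP(n).
\end{equation}
Condition on the archetypes and $Y_s$. By Lemma \ref{lem:lind}, it suffices to prove the claim for a Gaussian matrix with $k$ spikes.

The likelihood ratio of one spike against pure noise has second moment $\mE_0e^{\lambda e_2(\sigma)/n}\leq(1-\lambda)^{-1/2}$. The resulting contiguity survives adding an independent matrix to both models. Removing the spikes $2,\dots,k$ one at a time thus reduces the claim to $k=1$.

For $k=1$ the first formula is immediate. The partition function at $s=0$ equals $e^{\lambda(n-1)/4}$ times the above likelihood ratio, so its logarithm has mean $\lambda n/4+O(1)$. The Gibbs measure is the posterior, so (\ref{eq:loc}) and the cited result give the mean for $s>0$. Gaussian concentration and symmetry under sign changes of the coordinates complete the proof of (\ref{eq:fe}).

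\topic{(ii) The true posterior:} Add independent standard Gumbel variables $(\mathsf g_\sigma)_{\sigma\in\Omega}$ to the seed. Let $x(\xi)$ minimize $\cH(\sigma)-\mathsf g_\sigma$ over $\cB_{\delta_2}(\xi)$. This point is a sample from the Gibbs measure on that ball. Hence the event $\cE=\{x(\xi)\in\cB_{\delta_1}(\xi)\}$ has probability $\cC(\delta_1,\delta_2)$.

From now on let $W=(W_k,\1_\cE)$. Let $k\rightarrow\infty$ with $n$ so slowly that (\ref{eq:fe}) holds for all rational $s$ and, by Proposition \ref{prop:info}, $I(\xi;W)\leq\lambda n/4+o(n)$. Let $\tilde\pi$ be the probability measure proportional to $e^{U_k}$. By (\ref{eq:fe}), $\log(2^n\tilde\pi(\xi))=\lambda n/4+o_\mP(n)$.

A log-likelihood ratio $X$ of the true law against any other law satisfies $\mE e^{-X}\leq1$. In particular its negative part has mean at most one. Thus $\log(2^n\pi(\xi))\geq\lambda n/4-o_\mP(n)$. This variable is itself such a ratio, and its mean is $I(\xi;W)$. It must therefore equal $\lambda n/4+o_\mP(n)$. Consequently
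\[
o_\mP(n)=\log\frac{\pi(\xi)}{\tilde\pi(\xi)}=\log\frac{\int e^{\sigma\cdot Y_s}d\pi}{\int e^{\sigma\cdot Y_s}d\tilde\pi}+\log\frac{\pi(\xi|Y_s)}{\tilde\pi(\xi|Y_s)}.
\]
Both summands are again such ratios, so each is $o_\mP(n)$. Now (\ref{eq:loc}) and (\ref{eq:fe}) give $\frac1n\int_0^s\|\hat\xi_u\|^2du\rightarrow\int_0^s\Gamma$ in $L^1$, for rational and hence for all $s$.

The process $\|\hat\xi_s\|^2$ is a submartingale. Monotonicity of its mean gives $\mE\|\hat\xi_s\|^2/n\rightarrow\Gamma(s)$ for $s>0$. The bound $\|\hat\xi_s\|^2\leq\mE[\frac1h\int_s^{s+h}\|\hat\xi_u\|^2du\,|\,\cF_s]$, with $h$ small, gives $\mE(\|\hat\xi_s\|^2/n-\Gamma(s))_+\rightarrow0$. Hence $\|\hat\xi_s\|^2/n\rightarrow\Gamma(s)$ in probability.

By (\ref{eq:loc}), $\int_0^\infty\mE\|\Sigma_s\|^2ds\leq n$. Every subsequence thus has a further one along which $\mE\|\Sigma_s\|^2=o(n^2)$ for almost every $s>0$. We work along it and call these $s$ \emph{regular}. For regular $s$, and any vector $u$ with $\|u\|^2\leq n$ that is conditionally independent of $\xi$ given $\cF_s$,
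\begin{equation}\label{eq:pin}
\mE\big(u\cdot(\xi-\hat\xi_s)\big)^2=o(n^2).
\end{equation}
For regular $s'<s$, this and conditional Jensen give $\hat\xi_{s'}\cdot(\hat\xi_s-\hat\xi_{s'})=o_\mP(n)$. Therefore
\begin{equation}\label{eq:nojump}
\|\hat\xi_s-\hat\xi_{s'}\|^2=n(\Gamma(s)-\Gamma(s'))+o_\mP(n).
\end{equation}

\topic{(iii) Withdrawing the side information:} Say that the well is \emph{known at $s$} if some $\cF_s$-measurable $\hat x\in\Omega$ has $\mP(\cE,\,x(\xi)\neq\hat x)\rightarrow0$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\cF_s$. A sufficient condition for the well to be known at $s$ is
\begin{equation}\label{eq:crit}
\mP\big(\cE,\ x(\xi)\notin\cB_{\delta_2}(\xi')\big)\rightarrow0.
\end{equation}
Indeed, $\cE$ is determined by $W$, so (\ref{eq:crit}) also holds with $\xi$ and $\xi'$ exchanged. If each minimizer lies in the other ball, then $x(\xi)=x(\xi')$. One can then take $\hat x$ to be the conditionally most likely value of $x(\xi)$.

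For large $s$, both copies lie within distance $(\delta_2-\delta_1)n/2$ of ${\rm sign}(Y_s)$ with high probability, and (\ref{eq:crit}) follows.

Next suppose that the well is known at a regular $s$. Take a regular $s'<s$ with $\Gamma(s)-\Gamma(s')\leq(\delta_2-\delta_1)^2$, and let $\xi'$ be a fresh copy given $\cF_{s'}$. Apply (\ref{eq:pin}) to $\xi$ at time $s$ and to $\xi'$ at time $s'$. With (\ref{eq:nojump}) this gives
\[
|\hat x\cdot\xi-\hat x\cdot\xi'|\leq\sqrt n\,\|\hat\xi_s-\hat\xi_{s'}\|+o_\mP(n)\leq(\delta_2-\delta_1)n+o_\mP(n).
\]
The overlaps that define the two balls differ by $2(\delta_2-\delta_1)n$, so (\ref{eq:crit}) holds at $s'$.

After finitely many such steps, the well is known at a regular $s$ with $\sqrt{\Gamma(s)}<1-2\delta_1$. On $\cE$, outside an event of vanishing probability,
\[
(1-2\delta_1)n\leq\hat x\cdot\xi=\hat x\cdot\hat\xi_s+o_\mP(n)\leq n\sqrt{\Gamma(s)}+o_\mP(n).
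\]
Hence $\mP(\cE)\rightarrow0$. \qed

\subsection{Special case -- the Hebbian rule}

At small load, the constant in Theorem \ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:hebb}
For every $\lambda>1$ there is $\alpha_0>0$ such that, under (\ref{eq:A}) with $\bar\alpha\leq\alpha_0$, the Hebbian energy $\cH=-U$ from (\ref{eq:U}) has basins.
\end{theorem}
\begin{proof}
See Appendix \ref{app:hebb}.
\end{proof}

This is a statement at positive temperature, and the radii in its proof depend on $\lambda$.

For comparison only, we evaluate the existing predictions as $Mr^2\rightarrow\infty$ and $\alpha=m/n\rightarrow0$ with $Mr^4/\alpha=\lambda$. The spectral threshold \cite[Eq.\ (13)]{AMFV26} becomes $\lambda=1$. The first level estimate of \cite{Sto26} for the negative energy at overlap $\rho={\rm erf}(u/\sqrt2)$ is
\[
Mr^2\rho^2+\min_{\vartheta>\max_is_i}\Big(\alpha\sum_{i=1}^M\frac{\vartheta s_i}{\vartheta-s_i}+\vartheta f^2\Big),\qquad f=\sqrt{2/\pi}\,e^{-u^2/2},
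\]
where $s_1=\dots=s_{M-1}=1-r^2$ and $s_M=1+(M-1)r^2$. Subtract $\alpha M$ and divide by $Mr^2$. The limit is $\rho^2+\min_{\theta\geq1}(\frac1{\lambda\theta}+\theta f^2)$, whose derivative in $\rho$ is $2\rho-2u\max(f,\lambda^{-1/2})$. Since $\rho/u>f$ and $\sup_{u>0}\rho/u=\sqrt{2/\pi}$, this profile has a well exactly when $\lambda>\pi/2$. In this limit, the first level capacity can thus be improved by the factor $\pi/2$, and by no more within the rules of Theorem \ref{thm:main}.

\subsection{Larger memories}

\begin{theorem}\label{thm:beyond}
Assume (\ref{eq:A}) and $m=o(n)$. There is an absolute constant $C_0$ such that the following hold.
\begin{itemize}
\item[(i)] If $\lambda w\geq C_0$, the three-body energy $\cH(\sigma)=-\sum_te_3(\sigma\circ x_t)$ has basins. It is learned in one pass with $O(n^3\log n)$ bits.
\item[(ii)] If $w\geq C_0$ and $\lambda\geq C_0we^{-w}\log w$, a rule that stores all the examples has basins.
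\item[(iii)] If $\lambda<w^2e^{-w}/2$, every estimator $\hat x\in\Omega$ based on all the examples has $\hat x\cdot\xi^1/n\rightarrow0$ in probability.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:beyond}.
\end{proof}

Take $m=\lfloor n/\log n\rfloor$ and $C_0/w\leq\lambda<1$. Then $o(n^3/\log^2n)$ bits give no basins, whereas $O(n^3\log n)$ bits do. So the memory exponent in Theorem \ref{thm:main} is sharp. For large $w$, the ranges in (ii) and (iii) overlap. In the overlap, a typical archetype has a basin although no procedure can locate it from the data. This parallels the gap between the dynamical and static transitions of planted models \cite{ZK16}.

\section{Conclusion}

We bounded the basin capacity of every one-pass rule with $o(m^2n)$ bits in the scaling (\ref{eq:A}). The load cannot asymptotically exceed $Mr^4$, and at small load Hebb's rule reaches this value. For large $nr^2$ and $m=o(n)$, three-body couplings go beyond it. The proof does not cover several passes over the data or polynomially growing $nr^2$. It also leaves open the optimal capacity at loads that are not small.

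\appendix

\section{Proof of Theorem \ref{thm:hebb}}\label{app:hebb}

We bound free energies at fixed overlap, following \cite{EK18}. The reduction of sublinear rank to rank one is known in matrix estimation \cite{BKR24}. Here we also need a strict barrier.

By Lemma \ref{lem:lind} we may work with $U^G$. Up to an additive constant, it equals $\sqrt{\lambda/n}\sum_{i<j}G_{ij}\sigma_i\sigma_j+\frac{\lambda n}2\sum_\mu\rho_\mu^2$. For $A\subseteq\Omega$, let $\Phi(A)=\frac1n\log\mE_0\1_Ae^{U^G}$ with this normalization. Let $\Phi_1(A)\leq\Phi(A)$ be the same quantity with only $\mu=1$ kept in the sum. Put
\[
\varphi_t(s)=\mE\log\cosh(\sqrt{\lambda t}\,z+\lambda\sqrt s),\qquad F(t)=\varphi_t(t^2)+\frac\lambda4(1-t)^2-\frac\lambda2t^2,\qquad F^*=\max_{t\geq0}F(t).
\]
We use two known facts. The rank-one formula \cite{DAM17,LM19} says that $\Phi_1(\Omega)\rightarrow F^*$ in probability. Guerra's replica symmetric interpolation \cite{Gue01} gives, for all $h\in\mR^n$ and $t\geq0$,
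\begin{equation}\label{eq:guerra}
\frac1n\mE\log\mE_0\exp\Big(\sqrt{\lambda/n}\sum_{i<j}G_{ij}\sigma_i\sigma_j+\lambda h\cdot\sigma\Big)\leq\frac1n\sum_i\varphi_t(h_i^2)+\frac\lambda4(1-t)^2.
\end{equation}
Since $F(t)=F(0)+\lambda(\lambda-1)t^2/4+O(t^3)$, there is $t_0\in(0,1)$ with $\max_{[0,t_0]}F<F^*$.

\topic{(i) Handling the inner ball:} On the slice $\rho_1=\rho$ we have $\frac{\lambda n}2\rho_1^2=\lambda\rho\,\xi^1\cdot\sigma-\frac{\lambda n}2\rho^2$. By (\ref{eq:guerra}) and Gaussian concentration, $\Phi_1(\rho_1=\rho)\leq F(|\rho|)+o_\mP(1)$ uniformly in $\rho$. The slices with $|\rho|<t_0/2$ are thus negligible in $\Phi_1(\Omega)$. By sign symmetry, $\Phi(\rho_1\geq t_0/2)\geq F^*-o_\mP(1)$.

\topic{(ii) Handling the barrier:} Below, $\iota$ denotes errors that vanish as $n\rightarrow\infty$ and then $\alpha_0\rightarrow0$. Let $\Pi$ project onto the span of $\xi^2,\dots,\xi^m$. With high probability, $\sum_{\mu\geq2}\rho_\mu^2\leq\|\Pi\sigma\|^2/n+\iota$ for all $\sigma$, by the standard bound on the norm of a random sign matrix.

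Take a $\sqrt{\alpha_0n}$-net of the ball of radius $\sqrt n$ in this span. It has at most $(3/\sqrt{\alpha_0})^{\alpha_0n}=e^{\iota n}$ points and is independent of $\xi^1$. Partition $\Omega$ into cells according to the value $\rho$ of $\rho_1$ and the net point $u$ nearest to $\Pi\sigma$. With $t^2=\rho^2+\|u\|^2/n\leq2$, on such a cell
\[
\frac{\lambda n}2\sum_\mu\rho_\mu^2\leq\lambda(\rho\xi^1+u)\cdot\sigma-\frac{\lambda n}2t^2+\iota n.
\]
Apply (\ref{eq:guerra}), Gaussian concentration in $G$, Hoeffding's inequality in $\xi^1$, and a union bound. With high probability, every cell satisfies
\[
\Phi({\rm cell})\leq F(t)-\frac1{2n}\sum_{i,\pm}D_t\big((u_i\pm\rho)^2\big)+\iota,\qquad D_t(s)\triangleq\varphi_t(t^2)+\varphi_t'(t^2)(s-t^2)-\varphi_t(s).
\]
Here we used that the numbers $(u_i\pm\rho)^2$ average to $t^2$.

The function $h\mapsto\mE\tanh(\sqrt{\lambda t}\,z+h)$ vanishes at zero. It is strictly concave for $h>0$, because its derivative is a convolution of two even, strictly unimodal functions. Hence $\varphi_t$ is strictly concave, and $D_t$ is convex and positive away from $t^2$.

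Let $\rho\in[t_0/4,t_0/2]$. If $t\leq t_0$, then $F(t)$ is bounded away from $F^*$. If $t>t_0$, note that the two numbers $|u_i\pm\rho|$ have either difference or sum equal to $2\rho$. So one of them is at least $t_0/4$ away from $t$, and by compactness $\sum_\pm D_t((u_i\pm\rho)^2)\geq c(\lambda)>0$. In both cases the cell lies a fixed amount below $F^*$ when $\alpha_0$ is small. Summing over the cells gives $\Phi(t_0/4\leq\rho_1\leq t_0/2)\leq F^*-c'$ with high probability, for some $c'>0$. Together with (i), this proves the theorem with $1-2\delta_1=t_0/2$ and $1-2\delta_2=t_0/4$. \qed

\section{Proof of Theorem \ref{thm:beyond}}\label{app:beyond}

Parts (i) and (ii) are barrier estimates in the manner of \cite{New88}. In both, we condition on archetypes for which $\chi=o(1)$ and $\sum_\mu\rho_\mu^2\leq1+o(1)$ for all $\sigma$. This holds with high probability since $m=o(n)$. Given $\xi$, an example has $\mE\,e_j(\sigma\circ x)=r^je_j(\sigma\circ\xi)$.

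\topic{(i) Three-body couplings:} Let $u=e_3(\sigma\circ x)/\binom n3$. By (\ref{eq:ej}), its sum over the examples has mean $Mr^3(\sum_\mu\rho_\mu^3+o(1))$. The bracket tends to $1$ at $\sigma=\xi^1$. For $\rho_1\in[0.6,0.8]$ it is at most $\rho_1^3+(1-\rho_1^2)^{3/2}+o(1)\leq0.73$.

Take $\theta=n^2/\sqrt N=o(n)$. As in (\ref{eq:mgf}), $\log\mE e^{\pm\theta u}\leq\pm\theta\mE u+C\theta^2n^{-3}$. The constant is absolute, because Cauchy--Schwarz and $\mE_0p^2\leq2$ reduce the estimate to the uniform measure. By a union bound, all $2^n$ sums lie within $C\sqrt N/n$ of their means with high probability. Finally $Mr^3n/\sqrt N\rightarrow\sqrt{\lambda w}$. For large $\lambda w$, the energy on $\rho_1\in[0.6,0.8]$ thus exceeds $\cH(\xi^1)$ by at least $cMr^3n^3\gg n$, which gives basins.

\topic{(ii) Exponential couplings:} We truncate the exponential network of \cite{Dem17}. For a large constant $K$, let
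\[
\cH(\sigma)=-\sum_tf(\sigma,x_t),\qquad f(\sigma,x)=\min\big\{K,\tfrac12(\ell_\sigma(x)+\ell_{-\sigma}(x))\big\}.
\]
Expand $f$ in the orthonormal functions $e_j(\sigma\circ x)/\binom nj^{1/2}$. Only even $j$ occur. The coefficients $f_j$ satisfy $\sum_{j\ {\rm even}}(f_j-b_j)^2\leq C/K$, where $b_j=r^j\binom nj^{1/2}$. Moreover $b_j^2\leq(nr^2)^j/j!$ and $b_j^2\rightarrow w^j/j!$. By (\ref{eq:ej}), uniformly in $\sigma$,
\[
-\frac1M\mE\cH(\sigma)=\sum_{\mu,j}f_jb_j\frac{e_j(\sigma\circ\xi^\mu)}{\binom nj}=mf_0+\sum_\mu(\cosh(w\rho_\mu)-1)+O(K^{-1/2})+o(1).
\]
Take $\delta_1=1/(2w)$ and $\delta_2=1/w$. Between the two balls, $\rho_1\leq1-1/w$ and $\sum_{\mu\geq2}\rho_\mu^2\leq4/w$. The last sum in the display is then below its value at $\xi^1$ by at least $\cosh w-\cosh(w-1)-\cosh(2\sqrt w)$. This exceeds $\frac12\cosh w$ for large $w$.

The bounded variable $f$ has variance at most $\cosh w+o(1)$, and $\log|\cB_{1/w}|\leq n\log(ew)/w$. Also $N\gg n$ and $Nn/M^2\rightarrow w^2/\lambda$. By Bernstein's inequality, with high probability
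\[
\frac1M|\cH-\mE\cH|\leq2\sqrt{w\log(ew)\cosh(w)/\lambda}\quad\mbox{on }\cB_{1/w}(\xi^1).
\]
For large $C_0$ this is at most $\frac18\cosh w$. For large $K$ the barrier thus has height at least $cM\gg n$.

\topic{(iii) Estimation:} The reduction of Section \ref{sec:few} does not use the memory bound. Fix a typical $\bar\xi$, and let $L$ be the likelihood ratio of all $N$ samples. On the support of $\nu\otimes\nu$ we have $|R_{\mu\mu'}|\leq(1+\eps)n$. Since $e^u-1-u\leq u^2e^{u_0}/u_0^2$ for $|u|\leq u_0$,
\[
Nq^2\cK\leq\Big(\frac{2\lambda e^w}{w^2}+O(\eps)+o(1)\Big)\frac{\|R\|^2}{2n},
\]
where the implied constant does not depend on $k$. For small $\eps$, (\ref{eq:K}) and Lemma \ref{lem:prior} give $\mE_Q[L]_\varsigma\leq C$ for some $\varsigma>0$, as in (\ref{eq:one}). Hence
\[
\mE_Q\int L\,\|\zeta\hat x\|^2d\nu\leq n\,\mE_Q\Big\|\int L\,\zeta^T\zeta\,d\nu\Big\|\leq n\Big(\mE_Q\iint L(\Xi)L(\Xi')\|R\|^2d\nu\,d\nu\Big)^{1/2}\leq Cn^{3/2}.
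\]
So $\hat x\cdot\zeta^1=o_\mP(n)$, while $|\hat x\cdot\bar\xi|\leq n\sqrt{2/k}$. Letting $k\rightarrow\infty$ completes the proof. \qed

\end{document}
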